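# Rethinking Local Containment in Federated Learning: One Proof for SGD, Momentum and AdamW

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client drifts away from centralized training because its data, its mini-batches and its optimizer state all differ. Peng et al. (2026) bound this drift with high probability. Their proof handles SGD, momentum and AdamW separately, using Grönwall-type estimates and a sensitivity analysis of the preconditioner. We prove all three cases at once from one observation: the difference between the two update directions is a convex combination of bounded vectors. The argument takes a few lines and gives a stronger theorem. It needs no smoothness assumption or associated step-size restriction, it allows weight decay, and it removes the second-moment mismatch term from the radius.

## 1. Introduction

In federated learning (FL), clients take several optimizer steps between communication rounds (McMahan et al., 2017). With momentum or AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019), each client also carries internal buffers, which need not agree with those of a centralized run. The main theorem of Peng et al. (2026, Theorem 4.4) quantifies the effect. With high probability (W.H.P.), every client stays within a *local-containment radius* of a centralized reference trajectory, and this radius is the sum of a drift term and a state term.

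The original proof tracks two kinds of sensitivity. **(1) Gradients to parameters:** for SGD and momentum, smoothness gives a recursive inequality, which is solved under the condition $\eta\le 1/(2LT)$. **(2) Preconditioners to second moments:** for AdamW, the second-moment error is unrolled, split in two, and passed through the map $v\mapsto(v+\epsilon)^{-1/2}$.

We show that neither analysis is needed. A momentum buffer is an average of its initial value and of past gradients, and the hypotheses already control each of these. Bounding that average and summing over the local steps proves the theorem for all three optimizers. The second-moment recursion enters only through the fact that $v\ge0$.

## 2. Related Works

Bounding the distance between workers by summing gradient norms is a classical device for local SGD. It appears, in expectation, in Stich (2019, Lemma 3.3) and Yu et al. (2019, Lemma 1). Our SGD case is the pathwise form of their argument, and we claim no novelty for the device. Our contribution is to show that it extends to the full theorem of Peng et al., including mismatched buffers and unequal preconditioners.

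The other ingredients are also familiar. Chen et al. (2020) analyze local AMSGrad using bounded gradients and a floor $\epsilon$ on a second moment shared by all workers. Iacob et al. (2025) unroll Adam's moving averages to bound how far the states move during a round. Cheng & Glasgow (2025) treat local momentum as a special case of local Adam and prove finer W.H.P. contraction estimates for homogeneous data.

The only earlier proof of the containment theorem that we know is that of Peng et al. (2026, Appendix B.2). Its AdamW case already unrolls the first moment and bounds gradient differences without smoothness. We keep those two steps and apply them to every optimizer. Table 1 lists what can then be discarded.

**Table 1. Parts of the original argument that are no longer needed.**

| Optimizer | Proof steps removed | Hypotheses removed |
|---|---|---|
| SGD | Lipschitz recursion; exponential growth estimate | Smoothness; $\eta\le 1/(2LT)$ |
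| Momentum | Exchange of double sums; discrete Grönwall inequality | Smoothness; $\eta\le 1/(2LT)$ |
| AdamW | Mean value estimate; unrolling of $v$; splitting of the preconditioner error | Bound $B_v$ on second-moment mismatch |

## 3. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Powers and inequalities of vectors are coordinatewise, and $0^0=1$.

**Problem Setup.** There are $M$ clients with differentiable objectives $F_i$ on $\mathbb R^d$. The global objective is $f=\sum_i p_iF_i$, where $p_i\ge0$ and $\sum_ip_i=1$. Training has rounds $k=0,\dots,K-1$, each with $T$ local steps. At step $t$ of round $k$, client $i$ observes
$$g^{i,k}_t=\nabla F_i(\theta^{i,k}_t)+\xi^{i,k}_t,$$
where $\xi^{i,k}_t$ is the sampling noise. The reference uses $g^{\star,k}_t=\nabla f(\theta^{\star,k}_t)$. Both start the round at the global model $\bar\theta^k$ and apply the following rule with the same hyperparameters.

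**Definition 3.1 (Local Training Operator).** Fix $\eta>0$, $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, and a weight decay $\lambda$ with $0\le\eta\lambda\le1$. For $1\le t\le T$,
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_{t-1},\qquad \theta_t=(1-\eta\lambda)\theta_{t-1}-\eta D_tm_t. \tag{1}$$
The three optimizers, each with an associated constant $\kappa$, are:

- **SGD:** $\beta_1=0$, $m_0=0$, $D_t=I$, and $\kappa=1$.
- **Momentum:** $D_t=I$ and $\kappa=1$.
- **AdamW:** $D_t=\operatorname{diag}\big((v_t+\epsilon)^{-1/2}\big)$ and $\kappa=\epsilon^{-1/2}$, where $v_0\ge0$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_{t-1}^2$.

In each case $\|D_t\|\le\kappa$. For $\lambda=0$, these are exactly the recursions analyzed in the proof of Peng et al. Appendix A covers bias correction and other conventions.

**Assumptions.** As in the original analysis, $Q\subseteq\mathbb R^d$ is a region containing the client and reference iterates.

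**Assumption 3.2 (Bounded gradients).** On $Q$, every client satisfies $\|\nabla F_i\|\le G$.

**Assumption 3.3 (Noise envelope).** For each $\delta\in(0,1)$, the event
$$\mathcal E_\delta=\Big\{\|\xi_t^{i,k}\|\le\varepsilon_{\rm noise}(\delta)\ \text{ for all } i\in[M],\ k<K,\ t<T\Big\}$$
has probability at least $1-\delta$.

**Assumption 3.4 (Initial states).** For all $i$ and $k$, we have $\|m_0^{i,k}-m_0^{\star,k}\|\le B_m$. For AdamW, the reference state is *canonical*, by which we mean $\|m_0^{\star,k}\|\le G$.

Assumption 3.3 is hypothesis (ii) of the original theorem. For sub-Gaussian noise it holds with $\varepsilon_{\rm noise}(\delta)=\sigma\sqrt{2d\log(2dMKT/\delta)}$ (Lemma B.1).

The bound $\|m_0^{\star,k}\|\le G$ is automatic if the reference buffer began at zero and has averaged only gradients of $f$ on $Q$. Peng et al. use this same property of their canonical state in Step 2 of their AdamW proof, and their statement would fail without it (Appendix C). For momentum, the reference buffer may be arbitrary.

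## 4. An Averaging Lens for Local Containment

**Why averaging?** The target radius allows a discrepancy of order $\eta\kappa G$ at every step. Apart from noise and initial mismatch, this is as large as an entire step of either trajectory. We therefore never have to show that the two gradients, or the two preconditioners, are close. Bounds on their sizes suffice, and averaging preserves such bounds.

### 4.1 The Original Radius

In our notation, the result to be proved reads as follows.

**Theorem 4.1 (Peng et al., 2026, Theorem 4.4).** *Let Assumptions 3.2–3.4 hold. Suppose also that each $F_i$ is $L$-smooth on $Q$, that $\eta\le1/(2LT)$, and, for AdamW, that $\|v_0^{i,k}-v_0^{\star,k}\|\le B_v$. With probability at least $1-\delta$, all $i\in[M]$, $k<K$ and $t\le T$ satisfy*
$$\|\theta^{i,k}_t-\theta^{\star,k}_t\|\le C\big(\mathcal R_{\rm drift}(\delta)+\mathcal R_{\rm state}\big).$$
*Here $C$ is an absolute constant, $\mathcal R_{\rm drift}(\delta)=\kappa\eta T\big(G+\varepsilon_{\rm noise}(\delta)\big)$, and*
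$$\mathcal R_{\rm state}=\begin{cases}0,&\text{SGD},\\[2pt] \dfrac{\eta B_m}{1-\beta_1},&\text{Momentum},\\[8pt] \dfrac{\eta B_m}{(1-\beta_1)\sqrt\epsilon}+\dfrac{\eta GB_v}{(1-\beta_2)\epsilon^{3/2}},&\text{AdamW}.\end{cases}$$

### 4.2 One Radius for All Three Optimizers

**Theorem 4.2 (Unified containment radius).** *Let Assumptions 3.2–3.4 hold. On $\mathcal E_\delta$, and hence with probability at least $1-\delta$, all $i\in[M]$, $k<K$ and $t\le T$ satisfy*
$$\|\theta^{i,k}_t-\theta^{\star,k}_t\|\le\kappa\eta\left(t\big(2G+\varepsilon_{\rm noise}(\delta)\big)+\frac{\beta_1B_m}{1-\beta_1}\right). \tag{2}$$

The proof is in Appendix B.2. The right side of (2) is at most $2\mathcal R_{\rm drift}(\delta)+\mathcal R_{\rm state}$ in all three cases, since $\beta_1=0$ for SGD. **Theorem 4.1 therefore follows with $C=2$.**

The radius (2) does not involve $B_v$ or $\beta_2$. Second-moment mismatch can move a client away from the reference, but its effect saturates at a level that the drift term already covers (Appendix C). Synchronizing second moments can still be useful: Chen et al. (2020, Theorem 4.1) show that unshared preconditioners can prevent convergence. A worst-case radius of this size is too coarse to detect that benefit.

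## 5. Conclusions and Future Work

The W.H.P. containment theorem follows from one convex combination and one geometric series, without smoothness or any control of second-moment mismatch. Like the original, our result concerns deviation within a round and does not assert convergence. A natural next step is a radius that shrinks as the clients become homogeneous, so that the effect of state synchronization is no longer hidden by the drift term.

## Impact Statement

This paper simplifies the proof of an existing guarantee. It introduces no new algorithm, model or dataset.

## Appendix A. Details of the Local Training Operator

The pseudocode of Peng et al. differs in two places from the recursions in their proof, and their proof omits bias correction. We record how Theorem 4.2 covers these variants. Appendix B does not depend on this section.

**Unnormalized momentum.** Suppose $b_t=\mu b_{t-1}+g_{t-1}$ and $\theta_t=\theta_{t-1}-\eta b_t$, with $\mu\in[0,1)$ and $\|b_0-b_0^\star\|\le B$. Then $m_t=(1-\mu)b_t$ follows (1) with $\beta_1=\mu$, step size $\eta/(1-\mu)$ and $B_m=(1-\mu)B$. Theorem 4.2 gives the radius
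$$\frac{\eta}{1-\mu}\Big(t\big(2G+\varepsilon_{\rm noise}(\delta)\big)+\mu B\Big).$$
For a fixed standard value of $\mu$, this has the form in Theorem 4.1. The factor $1/(1-\mu)$ is unavoidable in this convention. Indeed, take $f\equiv0$, zero initial buffers, and a client with constant gradient of norm $G$. The reference stays still, while the client's step length tends to $\eta G/(1-\mu)$.

**Stabilizer outside the square root.** The only property of the AdamW matrices that the proof uses is $\|D_t\|,\|D_t^\star\|\le\kappa$. With denominator $\sqrt{v_t}+\epsilon'$, bound (2) therefore holds with $\kappa=1/\epsilon'$.

**Bias correction.** Correcting $v_t$ keeps it nonnegative, so it has no effect on the proof. Correcting $m_t$ multiplies it by a scalar in $[1,(1-\beta_1)^{-1}]$. Absorbing this scalar into $D_t$ gives (2) with $\kappa/(1-\beta_1)$ in place of $\kappa$, for any step counters.

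Even this factor disappears if both runs start with the same counter $n\ge1$ and Assumption 3.4 is stated for the corrected buffers $\hat m_t=m_t/(1-\beta_1^{n+t})$. In that case $\hat m_t$ is a convex combination of $\hat m_0,g_0,\dots,g_{t-1}$, with the same weights in both runs. The weight of $\hat m_0$ is $\beta_1^t(1-\beta_1^n)/(1-\beta_1^{n+t})\le\beta_1^t$. Inequality (4) below, and hence (2), then holds unchanged.

## Appendix B. Proofs

### B.1 The noise envelope

Both theorems take the envelope as a hypothesis. For completeness, we derive its sub-Gaussian form by the standard union bound, which Peng et al. also use.

**Lemma B.1.** *Let $\sigma>0$. Suppose that each noise vector $\xi$ satisfies $\mathbb E[e^{a\langle u,\xi\rangle}\mid\text{past}]\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$ and all unit vectors $u$. Then Assumption 3.3 holds with $\varepsilon_{\rm noise}(\delta)=\sigma\sqrt{2d\log(2dMKT/\delta)}$.*

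*Proof.* Put $z=\sigma\sqrt{2\log(2dMKT/\delta)}$. Take expectations and apply Markov's inequality with $a=\pm z/\sigma^2$. Each noise coordinate then exceeds $z$ in absolute value with probability at most $2e^{-z^2/(2\sigma^2)}=\delta/(dMKT)$. There are $dMKT$ coordinates in total. With probability at least $1-\delta$ none exceeds $z$, and then every noise vector has norm at most $\sqrt d\,z$. ∎

### B.2 Proof of Theorem 4.2

**Setup.** Fix an outcome in $\mathcal E_\delta$, a client $i$ and a round $k$, and drop both indices. Write $\nu=\varepsilon_{\rm noise}(\delta)$. Then $\|g_s\|\le G+\nu$. Also $\|g_s^\star\|\le G$, because $\nabla f$ is an average of the $\nabla F_j$.

**Step 1: the update difference is an average.** For $1\le t\le T$, let $e_t=D_tm_t-D_t^\star m_t^\star$. Unrolling the buffer recursion in (1) gives
$$e_t=\beta_1^t\,\big(D_tm_0-D_t^\star m_0^\star\big)+\sum_{s=0}^{t-1}(1-\beta_1)\beta_1^{t-1-s}\,\big(D_tg_s-D_t^\star g_s^\star\big). \tag{3}$$
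The scalar coefficients are nonnegative and sum to one. Each bracket in the sum has norm at most $\kappa(2G+\nu)$. The first bracket has norm at most $\kappa(2G+B_m)$: for SGD and momentum it equals $m_0-m_0^\star$, and for AdamW we have $\|m_0^\star\|\le G$ and $\|m_0\|\le G+B_m$. Hence
$$\|e_t\|\le\kappa\big(2G+\nu+\beta_1^tB_m\big). \tag{4}$$

**Step 2: sum over the round.** By (1),
$$\theta_t-\theta_t^\star=(1-\eta\lambda)(\theta_{t-1}-\theta_{t-1}^\star)-\eta e_t.$$
Since $\theta_0=\theta_0^\star$ and $0\le1-\eta\lambda\le1$, inequality (4) yields
$$\|\theta_t-\theta_t^\star\|\le\eta\sum_{s=1}^t\|e_s\|\le\kappa\eta\left(t(2G+\nu)+\frac{\beta_1B_m}{1-\beta_1}\right).$$
This is (2), and it holds for every $i$, $k$ and $t$ on the single event $\mathcal E_\delta$. ∎

## Appendix C. Examples on the Role of the Initial States

These examples are not needed for the proof. All have $d=1$, $Q=\mathbb R$, $\lambda=0$, $\beta_1,\beta_2\in(0,1)$ and no noise. The objectives are linear, so they are $L$-smooth for every $L>0$ and the step-size condition of Theorem 4.1 can always be met.

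**The first-moment term is sharp.** Take $F_i\equiv0$, $G=0$, $m_0^\star=0$ and $m_0=B_m$. For AdamW, also take $v_0=v_0^\star=0$. Then
$$|\theta_T-\theta_T^\star|=\kappa\eta B_m\sum_{s=1}^T\beta_1^s,$$
which tends to the right side of (2) as $T\to\infty$.

**Second-moment mismatch saturates.** For AdamW, take $F_i(\theta)=G\theta$ for all $i$, with $G>0$. Let $m_0=m_0^\star=G$, $v_0^\star=G^2$ and $v_0=G^2+B_v$. Then $m_s=m_s^\star=G$, $v_s^\star=G^2$ and $v_s=G^2+\beta_2^sB_v$, so
$$|\theta_T-\theta_T^\star|=\eta G\sum_{s=1}^T\left(\frac1{\sqrt{G^2+\epsilon}}-\frac1{\sqrt{G^2+\beta_2^sB_v+\epsilon}}\right).$$
This vanishes at $B_v=0$. As $B_v\to\infty$, it increases to $\eta TG/\sqrt{G^2+\epsilon}$, which is at most $\mathcal R_{\rm drift}(\delta)$.

**AdamW needs a bound on the reference buffer.** Take two equally weighted clients with $F_1(\theta)=G\theta=-F_2(\theta)$ and $G>0$, so that $f\equiv0$. Give both clients and the reference the state $(m_0,v_0)=(A,0)$. Then $B_m=B_v=0$, but after one step client 1 satisfies
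$$|\theta_1-\theta_1^\star|=\eta\left|\frac{\beta_1A+(1-\beta_1)G}{\sqrt{(1-\beta_2)G^2+\epsilon}}-\frac{\beta_1A}{\sqrt\epsilon}\right|.$$
This is unbounded as $A\to\infty$, whereas neither radius depends on $A$. The canonical-state condition in Assumption 3.4 therefore cannot be dropped from either theorem.
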